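# THE SPEED OF INDIVIDUAL Q-LEARNING AT COMPLETELY MIXED EQUILIBRIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual $Q$-learner keeps one value for each action and converts these values into a mixed strategy. We ask how quickly such players can approach a regular, completely mixed Nash equilibrium if the conversion may be any measurable function and may change at every play. Rewards carry independent Gaussian noise. Learning rates are deterministic and may differ between players; they are $O(n^{-\rho})$ for some $\rho>1/2$ and vary by bounded factors over dyadic intervals. For any such learners and almost every 2-player game, we prove that the distance from equilibrium at play $n$ almost surely exceeds $n^{-1/4}(\log n)^{-11}$ infinitely often. This also holds for almost every zero-sum game and almost every partnership game, and it extends to $N$ players whose strategies depend only on differences of values. In 2-player zero-sum games with such an equilibrium the exponent $1/4$ is attained, whereas players who also store one mixed strategy attain the exponent $1/2$ with the same feedback.

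**Key words.** reinforcement learning, normal form games, value-based learning, rates of convergence, lower bounds

**AMS subject classifications.** 91A26, 62L20, 93E35, 68T05

## 1. Introduction

We will determine how much accuracy is lost when the players of a game remember nothing but the estimated values of their actions. Leslie and Collins (2005) call such players *value-based*. They observe that values alone do not tell a player how to mix at a Nash equilibrium, since all the actions she uses there are worth the same. Their individual $Q$-learning algorithm therefore uses a fixed smooth best response. In 2-player zero-sum and partnership games they prove, under mild conditions, that it converges to a Nash distribution, which only approximates an equilibrium.

There are many ways to try to improve on this. One could lower the temperature during play, change the smoothing function, or give each player her own learning rate. One could even replace smooth best responses by rules that are discontinuous, not monotone, or not symmetric in the actions.

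We show that all of these devices meet the same barrier. Suppose that rewards have Gaussian noise and that the learning rates satisfy a regularity condition (Assumption 2.1). Then, whatever rules are used, in almost every 2-player game each regular completely mixed equilibrium $\pi_*$ satisfies

$$|\pi_n-\pi_*|>n^{-1/4}(\log n)^{-11}\quad\text{for infinitely many } n,\ \text{almost surely,}$$

where $\pi_n$ is the joint strategy at play $n$ (Proposition 4.3). In 2-player zero-sum games with such an equilibrium, the exponent is exact. Moreover, it improves to $1/2$ once each player may store a strategy alongside her values, as in actor-critic learning (Leslie and Collins (2003)). Both facts are in Proposition 5.1.

Convergence to exact equilibrium from observed rewards has been studied extensively. Sayin et al. (2021) use a vanishing temperature in a version of individual $Q$-learning for zero-sum Markov games. For zero-sum matrix games, Cai et al. (2023) obtain the rate $n^{-1/8}$ and Fiegel et al. (2026) obtain $n^{-1/4}$, both up to logarithms.

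The closest lower bound is that of Fiegel et al. (2025), who also find the exponent $1/4$. Theirs is a worst-case bound in $L^2$ over a family of $2\times2$ games. It is proved under the hypothesis that one player's sampled actions are never observed, and its source is a shortage of information. Here every player uses her own actions, and the bound holds along almost every sample path of almost every fixed game. Proposition 5.1 shows that our players have enough information to do better, so the obstacle lies in how they store it.

Another line of work rules out convergence for particular dynamics by means of volume. Flokas et al. (2020) show in this way that mixed equilibria are not asymptotically stable under follow-the-regularized-leader dynamics; see also Cheung and Piliouras (2020) and Feng, Piliouras, and Wang (2024). We borrow the observation that a player's strategy does not affect the expected motion of her own values. However, individual $Q$-learning contracts volume and can converge, so we must weigh contraction against noise. The size of that noise also depends on the current values, through a function with no regularity at all. We handle this with an $L^2$ estimate in the spirit of Nash (1958), treating the irregular coefficients as a small perturbation, an idea that goes back to Cordes (1956).

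Section 2 sets out the model. In section 3 we bound how far the law of the values can concentrate while play stays near equilibrium. In section 4 we show that, in almost every game, fast convergence would need more concentration than this. Section 5 gives the two upper bounds.

## 2. Value-based players with arbitrary choice rules

There are $N\ge2$ players, and player $i$ has a set $A^i$ of $m_i\ge2$ actions. Her expected reward $r^i$ is extended multilinearly to mixed strategies. When the joint action $a_n$ is played she receives

$$R^i_n=r^i(a_n)+Z^i_n,$$

where the $Z^i_n$ are independent standard normal variables. We write $\mathcal G$ for any one of three linear spaces, each with its own Lebesgue measure: all games with these action sets, the zero-sum games ($\sum_i r^i=0$), or the partnership games ($r^1=\dots=r^N$).

The learners are described in Table 1. The update is the one studied by Leslie and Collins (2005), following Fudenberg and Levine (1998), but the choice rules are now unrestricted.

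> **Table 1.** *Individual $Q$-learning with arbitrary choice rules.*
>
> Player $i$ has Borel maps $\beta^i_1,\beta^i_2,\dots$ from $\mathbb R^{A^i}$ to her mixed strategies, positive learning rates $\lambda^i_1,\lambda^i_2,\dots$, and initial values $Q^i_1$. At play $n$ she independently draws $a^i_n$ from $\pi^i_n=\beta^i_n(Q^i_n)$ and sets
> $$Q^i_{n+1}(a^i_n)=Q^i_n(a^i_n)+\lambda^i_n\,\frac{R^i_n-Q^i_n(a^i_n)}{\pi^i_n(a^i_n)}.\tag{2.1}$$
> Her other values are unchanged.

The rules and rates are fixed before the game is known. A rule is *shift-invariant* if it is unaffected by adding a multiple of $\mathbf 1=(1,\dots,1)$ to the values. Every smooth best response has this property.

**Assumption 2.1.** *The learning rates are deterministic, and there are $\rho>1/2$ and $C$ such that $\lambda^i_n\le Cn^{-\rho}$ and $C^{-1}\le\lambda^i_k/\lambda^i_n\le C$ whenever $n\le k\le2n$.*

This covers the player-dependent rates $(n+C)^{-\rho^i}$, $\rho^i\in(1/2,1]$, of Leslie and Collins (2005), as well as smaller rates such as $1/(n\log n)$. It imposes no relation between different players.

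Let $T^i\subset\mathbb R^{A^i}$ consist of the vectors with coordinate sum zero, let $T=\prod_iT^i$, and let $P$ be the orthogonal projection onto $T$. A Nash equilibrium $\pi_*$ is *completely mixed* if every action has positive probability. In that case $r^i(\cdot,\pi_*^{-i})=v^i\mathbf 1$ for some numbers $v^i$. We call it *regular* if the derivative at $\pi_*$ of

$$\pi\mapsto P\big(r^i(\cdot,\pi^{-i})\big)_{i=1}^N\tag{2.2}$$

is an invertible map of $T$. Among $m\times m$ games, those with such an equilibrium form a nonempty open subset of each of the three spaces $\mathcal G$.

A rough calculation suggests the exponent. At temperature $\tau$, Boltzmann action selection typically displaces the equilibrium by order $\tau$. It also turns an error of order $n^{-1/2}$ in the values into an error of order $n^{-1/2}/\tau$ in the strategies. The two errors balance at $\tau=n^{-1/4}$. This says nothing about other rules, which might for instance read the strategy from the fine digits of the values, and it plays no part in the proof.

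Throughout, $|\cdot|$ is the Euclidean norm, $c$ and $C$ are positive constants independent of $n$, and

$$\ell_n=\max\{1,\log n\},\qquad \varepsilon_n=n^{-1/4}\ell_n^{-11},\qquad \kappa_n=n^{-1/2}.$$

## 3. Concentration of the values

In this section we fix a game and a completely mixed equilibrium $\pi_*$, and suppose that Assumption 2.1 holds. Put $z^i_n=Q^i_n-v^i\mathbf 1$. Then $z_n=(z^1_n,\dots,z^N_n)$ is a time-inhomogeneous Markov chain in $\mathbb R^d$, where $d=\sum_im_i$.

Suppose the state is $z$ and the joint strategy is $\pi$. If $a$ is played, coordinate $(i,a^i)$ moves by $\lambda^i_ns^i$, where $s^i$ is the fraction in (2.1). Denote the whole displacement by $h(a,s)$. With $\varphi$ the standard normal density, the pair $(a,s)$ has density

$$k_\pi(z;a,s)=\prod_i\pi^i(a^i)^2\,\varphi\big(\pi^i(a^i)s^i+z^i(a^i)+v^i-r^i(a)\big).\tag{3.1}$$

Only states at which play is close to $\pi_*$ will matter. We therefore let $\pi^i(z)=\beta^i_n(z^i+v^i\mathbf 1)$ if this is within $\varepsilon_n$ of $\pi^i_*$, and $\pi^i(z)=\pi^i_*$ otherwise. Let $\mathcal K_n$ be the operator that advances a density by one play under the strategies $\pi(z)$. Let $\mathcal K_*$ be the corresponding operator when $\pi_*$ is used at every state.

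We need a measure of concentration that discounts fine ripples, since an irregular rule can create these at every step. Let $\tilde\lambda^i_n$ agree with $\lambda^i_n$ at powers of $2$, with its logarithm interpolated linearly in between. By Assumption 2.1, $\tilde\lambda^i_n\asymp\lambda^i_n$ and $\tilde\lambda^i_{n+1}/\tilde\lambda^i_n=1+O(1/n)$. For $\xi=(\xi^1,\dots,\xi^N)\in\mathbb R^d$ define

$$\psi_n(\xi)=1-\exp\Big(-\sum_i|\tilde\lambda^i_n\xi^i|^2\Big)\asymp\min\Big\{1,\sum_i|\lambda^i_n\xi^i|^2\Big\},\qquad \mu_n=\frac{\kappa_n}{\kappa_n+\psi_n}.$$

For real $p\in L^2(\mathbb R^d)$, with norm $\|p\|$ and unitary Fourier transform $\hat p$, set

$$E_n(p)=\int\mu_n|\hat p|^2,\qquad D_n(p)=\int\mu_n\psi_n|\hat p|^2.$$

Since $\mu_n\psi_n=\kappa_n(1-\mu_n)$, we have

$$\|p\|^2=E_n(p)+D_n(p)/\kappa_n.\tag{3.2}$$

Also, $\mu_n=\sum_{j\ge0}\kappa_n(1+\kappa_n)^{-j-1}(1-\psi_n)^j$ is the characteristic function of a probability measure. Hence

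$$0\le p\le p'\quad\text{implies}\quad E_n(p)\le E_n(p').\tag{3.3}$$

The following lemma is the main estimate. Although the choice rules perturb each transition by order $\varepsilon_n$, their total effect on $\log E_n$ is bounded above.

**Lemma 3.1.** *For each $M$ there are $c>0$ and a summable sequence $\delta_n\ge0$ such that, for all large $n$ and every real $p\in L^2$ vanishing outside $\{|z|\le M\}$,*

$$E_{n+1}(\mathcal K_np)\le\exp\Big(\sum_im_i\lambda^i_n+\delta_n\Big)E_n(p)-cD_n(p).$$

*Proof.* We omit the subscript $n$ where possible, and abbreviate $E=E_n(p)$ and $D=D_n(p)$.

*Step 1: equilibrium play.* Under $\pi_*$, given the joint action $a$, the new state is $H_az$ plus a Gaussian vector independent of $z$. Here $H_a$ is diagonal, with entry $1-\lambda^i/\pi^i_*(a^i)$ in position $(i,a^i)$ and $1$ elsewhere. The squared modulus of the characteristic function of the Gaussian vector is at most

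$$G_a(\xi)=\exp\Big(-\sum_i\big(\lambda^i\xi^i(a^i)\big)^2\Big).$$

Jensen's inequality, a change of variable, and the bound $G_a(H_a^{-1}\xi)\le G_a(\xi)$ give, for any weight $f\ge0$,

$$\int f\,|\widehat{\mathcal K_*p}|^2\le\sum_a\frac{\pi_*(a)}{\det H_a}\int f(H_a^{-1}\xi)\,G_a(\xi)\,|\hat p(\xi)|^2\,d\xi.\tag{3.4}$$

Now

$$J:=\sum_a\frac{\pi_*(a)}{\det H_a}=\prod_i\big(1+m_i\lambda^i+O((\lambda^i)^2)\big).$$

By considering the joint action that maximizes each $|\xi^i(a^i)|$, we also get $\sum_a\pi_*(a)(1-G_a)\ge c\psi$. For large $n$ the diagonal entries of $H_a$ lie in $[1/2,1]$, so $\mu(H_a^{-1}\xi)\le\mu(\xi)$ and $\psi(H_a^{-1}\xi)\le4\psi(\xi)$. Taking $f=\mu$ and $f=\mu\psi$ in (3.4) yields

$$E_n(\mathcal K_*p)\le JE-cD,\qquad D_n(\mathcal K_*p)\le CD.\tag{3.5}$$

*Step 2: the effect of the choice rules.* Let $q=\mathcal K_np-\mathcal K_*p$ and

$$f_{a,s}(z)=\big(k_{\pi(z)}-k_{\pi_*}\big)(z;a,s)\,p(z).$$

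Differentiating (3.1) in $\pi$ shows that $\|f_{a,s}\|\le C\varepsilon e^{-c|s|^2}\|p\|$. Comparing the masses and the means of the two kernels gives, for each coordinate $j=(i,b)$,

$$\sum_a\int f_{a,s}\,ds=0,\qquad \sum_{a:\,a^i=b}\int s^if_{a,s}\,ds=\theta_jp,$$

where $\theta_j(z)=r^i(b,\pi^{-i}(z))-v^i$. The function $\theta_j$ is bounded by $C\varepsilon$, and *it does not depend on $z^i$*.

We have $\hat q=\sum_a\int e^{-\mathrm i\xi\cdot h(a,s)}\hat f_{a,s}\,ds$. For $s,t\in\mathbb R^N$,

$$|e^{-\mathrm is\cdot t}-1|\le C(1+|s|^2)\min\{1,|t|\},$$
$$\Big|e^{-\mathrm is\cdot t}-1+\mathrm i\sum_is^i\sin t^i\Big|\le C(1+|s|^2)\min\{1,|t|^2\}.$$

Apply these with $t^i=\lambda^i\xi^i(a^i)$, and write $\lambda_j=\lambda^i$ for $j=(i,b)$. This gives

$$|\hat q|\le C\psi^{1/2}F,\qquad \Big|\hat q+\mathrm i\sum_j\sin(\lambda_j\xi_j)\,\widehat{\theta_jp}\Big|\le C\psi F,\tag{3.6}$$

where $F=\sum_a\int(1+|s|^2)|\hat f_{a,s}|\,ds$ satisfies $\|F\|\le C\varepsilon\|p\|$. As $\mu\psi\le\kappa$ and $\psi\le1$, it follows that

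$$D_n(q)\le E_n(q)\le C\kappa\varepsilon^2\|p\|^2.\tag{3.7}$$

Let $g$ be the real function with $\hat g=\mu\,\widehat{\mathcal K_*p}$, so that

$$E_n(\mathcal K_np)=E_n(\mathcal K_*p)+2\langle g,q\rangle+E_n(q).$$

Write $\nabla_jg(z)=\frac12\big(g(z+\lambda_je_j)-g(z-\lambda_je_j)\big)$, where $e_j$ is a unit coordinate vector. The second bound in (3.6), the Cauchy–Schwarz inequality and (3.5) give

$$\Big|\langle g,q\rangle-\sum_j\langle\nabla_jg,\theta_jp\rangle\Big|\le C\int\mu\psi\,|\widehat{\mathcal K_*p}|\,F\le C\varepsilon(\kappa D)^{1/2}\|p\|.$$

Because $\theta_j$ is invariant under translation along $e_j$, we have $\langle\nabla_jg,\theta_jg\rangle=0$. Also $\|\nabla_jg\|^2\le CD$, by (3.5) and the bound $\sin^2(\lambda_j\xi_j)\le C\psi$. Therefore

$$|\langle\nabla_jg,\theta_jp\rangle|\le C\varepsilon D^{1/2}\|p-g\|.$$

The argument for the first bound in (3.6), with $k_{\pi_*}p$ in place of $f_{a,s}$, gives $|\widehat{\mathcal K_*p}-\hat p|\le C\psi^{1/2}F_*$ for a function $F_*$ with $\|F_*\|\le C\|p\|$. Hence

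$$\|p-g\|\le\|(1-\mu)\hat p\|+\|\mu(\hat p-\widehat{\mathcal K_*p})\|\le(D/\kappa)^{1/2}+C\kappa^{1/2}\|p\|.$$

Altogether,

$$|\langle g,q\rangle|\le C\varepsilon\kappa^{-1/2}D+C\varepsilon(\kappa D)^{1/2}\|p\|.$$

Here $\varepsilon\kappa^{-1/2}\to0$. Applying Young's inequality to the last term, and using (3.5) and (3.7), we obtain, with a smaller $c$,

$$E_n(\mathcal K_np)\le JE-cD+C\kappa\varepsilon^2\|p\|^2.\tag{3.8}$$

*Step 3: changing the weight.* We have $\psi_{n+1}/\kappa_{n+1}\ge(1-C/n)\psi_n/\kappa_n$, and so $\mu_{n+1}\le\mu_n+(C/n)(1-\mu_n)$. Thus

$$E_{n+1}(\mathcal K_np)\le E_n(\mathcal K_np)+Cn^{-1/2}D_n(\mathcal K_np).$$

By (3.5) and (3.7), $D_n(\mathcal K_np)\le CD+C\kappa\varepsilon^2\|p\|^2$. So (3.8) holds, with new constants, when $E_{n+1}$ replaces $E_n$ on the left. Finally, (3.2) gives $\kappa\varepsilon^2\|p\|^2=\kappa\varepsilon^2E+\varepsilon^2D$. The lemma follows with $\delta_n=C\big(\kappa_n\varepsilon_n^2+\sum_i(\lambda^i_n)^2\big)$. □

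The term $D_n$ is large when the values are confined to a thin set. Say that $S\subset\mathbb R^d$ has *width at most $\omega$ for player $i$* if there is a subspace $V\subset\mathbb R^{A^i}$, of dimension $k\ge1$, such that every section of $S$ parallel to $V$ has $k$-dimensional volume at most $\omega^k$. The shape of the sections is unrestricted. The next lemma is a form of the uncertainty principle of Donoho and Stark (1989).

**Lemma 3.2.** *If $p\in L^2$ vanishes outside a set of width at most $\omega$ for player $i$, then*

$$D_n(p)\ge c\min\{\kappa_n,(\lambda^i_n/\omega)^2\}\,\|p\|^2.$$

*Proof.* Take the Fourier transform along $V$. On each section, the Cauchy–Schwarz inequality bounds its squared modulus by $(\omega/2\pi)^k$ times the squared $L^2$ norm of $p$ on that section. The ball of radius $1/\omega$ in $V$ has volume at most $(2/\omega)^k$, so frequencies in this ball carry at most half of $\|p\|^2$. At the other frequencies $|\xi^i|\ge1/\omega$, and hence $\psi_n\ge c\min\{1,(\lambda^i_n/\omega)^2\}$. The result follows because $\mu_n\psi_n\ge\frac12\min\{\kappa_n,\psi_n\}$. □

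Together, the two lemmas restrict the sets in which the values can remain forever.

**Lemma 3.3.** *Let $S_n\subset\mathbb R^d$ be uniformly bounded Borel sets such that $|\beta^i_n(z^i+v^i\mathbf 1)-\pi^i_*|\le\varepsilon_n$ for all $z\in S_n$ and all $i$. Let $\omega^i_n>0$ and $\gamma^i_n\ge0$ satisfy*

$$\gamma^i_n=o\big(\min\{\kappa_n,(\lambda^i_n/\omega^i_n)^2\}\big),$$

*and suppose that $S_n$ has width at most $\omega^i_n$ for player $i$ whenever $\gamma^i_n>0$. Put*

$$B_n=\exp\sum_{k<n}\sum_i(m_i\lambda^i_k-\gamma^i_k).$$

*If $\mathbb P(z_n\in S_n\text{ for all large }n)>0$, then for some $\eta>0$*

$$\sum_{n:\ B_n\operatorname{vol}(S_n)\le\eta}\kappa_n<\infty.\tag{3.9}$$

*Proof.* On the stated event every action is almost surely played infinitely often. We can therefore choose an arbitrarily large $n_1$ such that, with positive probability, every action is played before time $n_1$ and $z_n\in S_n$ for all $n\ge n_1$.

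Restricted to the event that every action has been played, the law of $z_{n_1}$ has a density $p$. Indeed, for each action sequence the successive increments have a joint density, by (3.1), and $z_{n_1}$ is a surjective affine function of them. Define

$$p_{n_1}=\min\{p,K\}\,\mathbb I_{S_{n_1}},\qquad p_{n+1}=\mathbb I_{S_{n+1}}\mathcal K_np_n.$$

On $S_n$ the operator $\mathcal K_n$ describes the true transitions. So, if $K$ is large enough, the Markov property gives $\int p_n\ge c_0>0$ for all $n\ge n_1$. Each $p_n$ is in $L^2$, and by the Cauchy–Schwarz inequality

$$\|p_n\|^2\ge c_0^2/\operatorname{vol}(S_n).\tag{3.10}$$

Let $\Phi_n=E_n(p_n)/B_n$. Lemma 3.2 gives $\sum_i\gamma^i_nE_n(p_n)=o(D_n(p_n))$, and $B_{n+1}/B_n\to1$. Hence (3.3) and Lemma 3.1 give, for large $n$,

$$\Phi_{n+1}\le e^{\delta_n+\sum_i\gamma^i_n}\Phi_n-\frac{cD_n(p_n)}{B_{n+1}}\le e^{\delta_n}\Phi_n-\frac{cD_n(p_n)}{2B_n}.$$

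Thus $\Phi_n$ is bounded and $\sum_nD_n(p_n)/B_n<\infty$. By (3.2) and (3.10),

$$\frac{D_n(p_n)}{B_n}\ge\kappa_n\Big(\frac{c_0^2}{B_n\operatorname{vol}(S_n)}-\Phi_n\Big).$$

This proves (3.9) with $\eta=c_0^2/(1+\sup_n\Phi_n)$. □

## 4. The lower bound

A single rule has to serve every game. For a typical game it can therefore assign nearly the right strategy to only a small part of the range of the values. We make this precise in two cases:

- **Case I:** $N=2$ and the rules are arbitrary. Put $\alpha=1/2$.
- **Case II:** $N$ is arbitrary and the rules are shift-invariant. Put $\alpha=1/4$.

Assumption 2.1 remains in force, and $\pi_*$ is now regular as well as completely mixed.

In Case I, regularity implies that the vectors $r^i(\cdot,\pi^{-i})-v^i\mathbf 1$ span a hyperplane of $\mathbb R^{A^i}$ that does not contain $\mathbf 1$. Let $\nu^i$ be its normal, scaled so that $\nu^i\cdot\mathbf 1=1$. The opponent cannot influence the expected motion of $\nu^i\cdot z^i$, and this will take the place of shift-invariance.

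### 4.1. The range of the values

Choose $n_0$ such that $\lambda^i_n\le1/2$ for all $i$ and all $n\ge n_0$. For each player, omitting the index $i$, define sequences that do not depend on the game by

$$\sigma_{n_0}=1,\qquad\sigma_{n+1}^2=\big((1-\lambda_n)\sigma_n+\lambda_nn^{-\alpha}\big)^2+\lambda_n^2,$$
$$L_n=n^{\alpha-1/4}\sigma_n,\qquad w_n=n^{-1/4}L_n.$$

Then $L_n\ge\sigma_n\ge n^{-\alpha}$, and

$$L_{n+1}\ge(1-\lambda_n)L_n+\lambda_nn^{-1/4},\qquad\sigma_n^2\ge\sum_{n_0\le k<n}\lambda_k^2\prod_{k<j<n}(1-\lambda_j)^2.\tag{4.1}$$

Expanding the square in the recursion gives

$$\log\frac{\sigma_{n+1}}{\sigma_n}\le-\lambda_n+\frac{\lambda_n^2}2+\bar u_n,\qquad\text{where}\quad\bar u_n=\frac{\lambda_nn^{-\alpha}}{\sigma_n}+\frac{\lambda_n^2}{2\sigma_n^2}.$$

We bound $\bar u_n$ in two ways. First, by Assumption 2.1, each of the last $\lfloor\min\{n/2,1/\lambda_n\}\rfloor$ terms of the sum in (4.1) is at least $c\lambda_n^2$ when $n$ is large. Hence $\bar u_n=O(\lambda_n+1/n)=o(\kappa_n)$. Second, with $x=\lambda_n/w_n$,

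$$\bar u_n\le xn^{-1/2}+x^2/2\le\ell_n^2x^2+1/(n\ell_n^2).$$

Put $u_n=\max\{0,\bar u_n-1/(n\ell_n^2)\}$ for $n\ge n_0$, and $u_n=0$ for $n<n_0$. Since $\lambda_n^2$ and $1/(n\ell_n^2)$ are summable,

$$u_n=o(\kappa_n),\qquad u_n\le(\ell_n\lambda_n/w_n)^2,\qquad\sigma_n\le C\exp\sum_{k<n}(u_k-\lambda_k).\tag{4.2}$$

Let $\Omega_*$ be the event that $|\pi_n-\pi_*|\le\varepsilon_n$ for all large $n$.

**Lemma 4.1.** *Almost surely on $\Omega_*$, the sequence $z_n$ is bounded and $|z^i_n|\le L^i_n\ell_n^3$ for all large $n$. In Case I, also $|\nu^i\cdot z^i_n|\le\sigma^i_n\ell_n^3$ for all large $n$.*

*Proof.* Let $\delta$ be half the smallest probability in $\pi_*$. Call play $n$ *ordinary* if all action probabilities are at least $\delta$ and $|z_n|\le\ell_n$. On $\Omega_*$, the update (2.1) is eventually a convex combination of a value and a reward. Since $Z^i_n=O(\ell_n^{1/2})$ almost surely, all late plays are then ordinary.

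Fix a player and omit her index. At an ordinary play,

$$z_{n+1}=(1-\lambda_n)z_n+\lambda_n\theta_n+\lambda_n\chi_n,$$

where $\theta_n=r^i(\cdot,\pi_n^{-i})-v^i\mathbf 1$ and $\chi_n$ has conditional mean zero. Set $\chi_n=0$ at other plays. The coordinates of $\chi_n$ are conditionally sub-Gaussian with variance parameter $C\ell_n^2$.

Let $W_{n_0}=0$ and $W_{n+1}=(1-\lambda_n)W_n+\lambda_n\chi_n$. By (4.1), the coordinates of $W_n$ are sub-Gaussian with variance parameter $C\ell_n^2\sigma_n^2$. The Borel–Cantelli lemma gives $|W_n|\le\sigma_n\ell_n^2$ for all large $n$. Moreover $\sum_n\lambda_n\chi_n$ converges almost surely, because $\sum_n\lambda_n^2\ell_n^2<\infty$. Summation by parts then shows that $W_n$ is bounded.

On $\Omega_*$, the difference $y_n=z_n-W_n$ eventually satisfies $y_{n+1}=(1-\lambda_n)y_n+\lambda_n\theta_n$ with $|\theta_n|\le n^{-1/4}$. So $y_n$ is bounded, and $y_n=O(L_n)$ by (4.1). In Case I we have $\nu\cdot\theta_n=0$ and $\sigma_{n+1}\ge(1-\lambda_n)\sigma_n$, so $\nu\cdot y_n=O(\sigma_n)$. □

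### 4.2. Averaging over games

By the implicit function theorem, a regular equilibrium extends to a smooth, locally unique branch $\pi_*(r)$ of regular completely mixed equilibria. Let $U\subset\mathcal G$ be a closed ball inside the domain of this branch. The quantities $v^i$ and $\nu^i$ are also smooth in $r$.

Fix an integer $M$. For $r\in U$, let $S^i_n(r)$ be the set of $z\in\mathbb R^{A^i}$ satisfying

$$|z|\le\min\{M,L^i_n\ell_n^3\},\qquad|\beta^i_n(z+v^i\mathbf 1)-\pi^i_*|\le\varepsilon_n,$$

and, in Case I, also $|\nu^i\cdot z|\le\sigma^i_n\ell_n^3$. Put $S_n(r)=\prod_iS^i_n(r)$ and $\omega^i_n=w^i_n\ell_n^{-2}$. Call the pair $(i,n)$ *narrow* for $r$ if $S_n(r)$ has width at most $\omega^i_n$ for player $i$ and

$$\operatorname{vol}S^i_n(r)\le(\sigma^i_n)^{m_i}/\ell_n.$$

**Lemma 4.2.** *There are Borel sets $U^i_n\subset U$, of measure $O(1/\ell_n)$, such that $(i,n)$ is narrow for every $r\in U\setminus U^i_n$.*

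*Proof.* For small $h\in T$, the game with rewards $\pi\mapsto r(\pi-h)$ belongs to $\mathcal G$ and has the equilibrium $\pi_*(r)+h$. Thus $r\mapsto\pi^i_*(r)$ is a submersion. Write $m=m_i$, and omit the indices $i$ and $n$ from the scales.

In Case I we may also add a constant to player $i$'s rewards, adjusting her opponent's by a constant if this is needed to stay in $\mathcal G$. This changes $v^i$ but not $\pi_*$ or $\nu^i$. Hence, for each fixed $Q$, the map

$$r\mapsto\big(\pi^i_*,\ \nu^i\cdot Q-v^i\big)$$

is a submersion. By compactness, it carries Lebesgue measure on $U$ to a measure with bounded density, uniformly for $Q$ in a bounded set. The games for which $Q-v^i\mathbf 1\in S^i_n(r)$ therefore have measure at most $C\varepsilon^{m-1}\sigma\ell^3$.

Every relevant $Q$ lies in a fixed bounded set and within $L\ell^3$ of the line $\mathbb R\mathbf 1$. This region has volume at most $C(L\ell^3)^{m-1}$. Since $\varepsilon L=w\ell^{-11}$ and $\sigma=w$, Fubini's theorem gives

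$$\int_U\operatorname{vol}S^i_n(r)\,dr\le Cw^m\ell^{3-8(m-1)}=C\omega^m\ell^{11-6m}\le C\omega^m/\ell.$$

By Markov's inequality, $\operatorname{vol}S^i_n(r)\le\omega^m$ outside a Borel set of measure $O(1/\ell)$. This implies narrowness, with $V=\mathbb R^{A^i}$.

In Case II, every section of $S^i_n(r)$ parallel to $T^i$ is contained in a translate of

$$Y(r)=\{t\in T^i:\ |t|\le L\ell^3,\ |\beta^i_n(t)-\pi^i_*(r)|\le\varepsilon\}.$$

As $\pi^i_*$ is a submersion, Fubini's theorem bounds the integral over $U$ of the $(m-1)$-dimensional volume of $Y(r)$ by $C(w\ell^{-8})^{m-1}$. This volume is therefore at most $\omega^{m-1}$ outside a Borel set of measure $O(1/\ell)$. For such games the width condition holds with $V=T^i$. Since now $L=\sigma$ and $\omega\le n^{-1/4}\sigma$, we also have

$$\operatorname{vol}S^i_n(r)\le2\sigma\ell^3\omega^{m-1}\le\sigma^m/\ell$$

for all large $n$. □

We can now prove the main result.

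**Proposition 4.3.** *Let the players use the algorithm of Table 1, with rewards as in section 2 and learning rates satisfying Assumption 2.1. Suppose that either $N=2$ or all the choice rules are shift-invariant. Then, for almost every game in $\mathcal G$, every regular completely mixed equilibrium $\pi_*$ of that game, and all initial values,*

$$\mathbb P\big(|\pi_n-\pi_*|>n^{-1/4}(\log n)^{-11}\ \text{for infinitely many }n\big)=1.$$

*Proof.* Countably many local branches cover all pairs consisting of a game and a regular completely mixed equilibrium. So it suffices to consider one branch over a ball $U$. By Lemma 4.1, if $\mathbb P(\Omega_*)>0$, then for some integer $M$

$$\mathbb P\big(z_n\in S_n(r)\text{ for all large }n\big)>0.\tag{4.3}$$

We fix $M$ and show that (4.3) forces $r$ into a null set that does not depend on the initial values.

Take $\gamma^i_n=2m_iu^i_n$ if $r\notin U^i_n$, and $\gamma^i_n=0$ otherwise. By (4.2), $u^i_n=o(\kappa_n)$ and $u^i_n\le\ell_n^{-2}(\lambda^i_n/\omega^i_n)^2$. Lemma 3.3 therefore applies, and (4.3) implies (3.9).

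Define

$$\Sigma_n=\sum_{k<n}\sum_im_iu^i_k,\qquad X_n(r)=\sum_{k<n}\sum_im_iu^i_k\,\mathbb I_{\{r\in U^i_k\}}.$$

For $r\notin\bigcup_iU^i_n$, narrowness and the last bound in (4.2) give

$$B_n\operatorname{vol}S_n(r)\le C\ell_n^{-1}\exp\big(2X_n(r)-\Sigma_n\big).$$

If $\Sigma_n$ is bounded, then so is the exponent. If $\Sigma_n\to\infty$, then $\int_UX_n\,dr=o(\Sigma_n)$ by Lemma 4.2, so the exponent is negative outside a set of measure $o(1)$. In either case $B_n\operatorname{vol}S_n\to0$ in measure on $U$.

Suppose that the games satisfying (3.9) for some $\eta>0$ had positive measure. Then a single $\eta$, and a single finite bound on the sum, would serve on a set $U'$ of positive measure. Integrating over $U'$ would give

$$\sum_n\kappa_n\operatorname{vol}\{r\in U':B_n\operatorname{vol}S_n(r)\le\eta\}<\infty.$$

This is impossible, since the measures in the sum tend to $\operatorname{vol}U'>0$ and $\sum_n\kappa_n=\infty$. □

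No boundedness of the values has been assumed. The exceptional set of games cannot be removed, because a rule that ignores the values and always returns one completely mixed strategy is exactly right in some games.

## 5. 2-player zero-sum games

We now show that the exponent in Proposition 4.3 is exact, and that it is due to the players being value-based. The ingredients of this section are standard. The Lyapunov function is a Fenchel coupling (Mertikopoulos and Sandholm (2016)), and moving the center of the smoothing toward current play is an idea of Perolat et al. (2021) and Abe et al. (2024).

Suppose both players have $m$ actions. Let $\Delta_n$ be the set of joint strategies giving every action probability at least $1/(m\ell_n)$, and let $\Pi_n$ be the Euclidean projection onto $\Delta_n$. This projection acts on each player's coordinates separately.

> **Table 2.** *Two learners for zero-sum games.*
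>
> Both learners update their values by (2.1) and play $\pi_n=\Pi_n(c_n+Q_n/\tau_n)$, where $c_1$ is the uniform joint strategy.
>
> **(a) Values only:** $\lambda_n=1/n$, $\ \tau_n=n^{-1/4}$, $\ c_{n+1}=c_n$.
>
> **(b) Values and one stored strategy:** $\lambda_n=\ell_n/n$, $\ \tau_n=1/\ell_n$, $\ c_{n+1}=c_n+\frac2{n+1}(\pi_n-c_n)$.

Learner (a) is an instance of Table 1. The learning rates of both satisfy Assumption 2.1.

**Proposition 5.1.** *In every 2-player zero-sum game with a regular completely mixed equilibrium $\pi_*$, with rewards as in section 2, almost surely*

$$|\pi_n-\pi_*|=O(n^{-1/4}\ell_n^{3/2})\ \text{ for learner (a)},\qquad|\pi_n-\pi_*|=O(n^{-1/2}\ell_n^{7/2})\ \text{ for learner (b)}.$$

*Proof.* We take $n$ large throughout, and write $\mathbb E_n$ for expectation given the history before play $n$. Once $\lambda_n\le1/(m\ell_n)$, convexity gives

$$\mathbb E_n|Q_{n+1}|^2\le(1-\lambda_n)|Q_n|^2+C\lambda_n.$$

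Hence $\mathbb E|Q_n|^2$ is bounded.

The map (2.2) equals $\Gamma(\pi-\pi_*)$, where $\Gamma$ is an invertible skew-symmetric map of $T$. Put

$$y_n=c_n+PQ_n/\tau_n,\qquad y_n'=c_n+PQ_{n+1}/\tau_{n+1},\qquad Y_n=\mathbb E_n|y_n'-y_n|^2.$$

Then $\pi_n=\Pi_ny_n$ and $\mathbb EY_n=O(\ell_n\lambda_n^2/\tau_n^2)$. Define

$$t_n=\tau_n-\frac{\tau_n-\tau_{n+1}}{\lambda_n},\qquad b_n=\frac{\lambda_nt_n}{\tau_{n+1}},\qquad x_n=\pi_*+t_n(t_nI-\Gamma)^{-1}(c_n-\pi_*).$$

Taking the conditional mean in (2.1) gives

$$\mathbb E_n(y_n'-y_n)=b_n\big(\Gamma(\pi_n-x_n)/t_n-(y_n-x_n)\big).\tag{5.1}$$

For (a), $t_n=\frac34n^{-1/4}+O(n^{-5/4})$ and $b_n\sim3/(4n)$. For (b), $t_n=\ell_n^{-1}-\ell_n^{-3}+O(1/n)$ and $b_n\sim\ell_n/n$.

Write $\zeta_n=|c_n-\pi_*|$ and $e_n=|c_{n+1}-c_n|+|x_{n+1}-x_n|$. Since $(tI-\Gamma)^{-1}$ is bounded uniformly in real $t$,

$$|x_n-\pi_*|\le Ct_n\zeta_n,\qquad e_n\le C\big(|t_{n+1}-t_n|\zeta_n+|c_{n+1}-c_n|\big).\tag{5.2}$$

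In particular, $\Delta_n$ contains balls of a fixed radius about $x_n$ and $x_{n+1}$, in the affine space $\pi_*+T$.

For such a center $x$, and for $y\in\pi_*+T$, let

$$F_n(y,x)=\tfrac12|y-x|^2-\tfrac12\operatorname{dist}(y,\Delta_n)^2=\max_{\pi\in\Delta_n}\big\{(y-x)\cdot(\pi-x)-\tfrac12|\pi-x|^2\big\}.$$

This function is convex in $y$, vanishes at $y=x$, and has the 1-Lipschitz gradient $\Pi_ny-x$. The two formulas show that

$$\tfrac12|\Pi_ny-x|^2\le F_n(y,x)\asymp\min\{|y-x|,|y-x|^2\}.\tag{5.3}$$

Let $f_n=F_n(y_n,x_n)$ and $f_n'=F_n(y_n',x_n)$. By (5.1), skew-symmetry and convexity,

$$\mathbb E_nf_n'\le(1-b_n)f_n+\tfrac12Y_n.\tag{5.4}$$

We next compare $f_{n+1}$ with $f_n'$. Both partial gradients of $F_n$ have norm at most $|y-x|$. The Hausdorff distance from $\Delta_n$ to $\Delta_{n+1}$ is $o(1/n)$. Also $\operatorname{dist}(y,\Delta_n)\le CF_n(y,x)$, by (5.3) and the fact that this distance vanishes near $x$. Since $y_{n+1}=y_n'+c_{n+1}-c_n$, these facts give

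$$f_{n+1}\le\big(1+o(1/n)\big)\big(f_n'+e_n|y_n'-x_n|+e_n^2\big).\tag{5.5}$$

We will use the following case of the theorem of Robbins and Siegmund (1971). If $V_n,N_n\ge0$ are adapted, $\mathbb E_nV_{n+1}\le V_n+N_n$, and $\sum_n\mathbb EN_n<\infty$, then $V_n$ is almost surely bounded.

*Learner (a).* Here $e_n=O(n^{-5/4})$. By (5.3), for any fixed $\eta>0$ we eventually have

$$e_n|y_n'-x_n|+e_n^2\le\frac\eta nf_n'+C_\eta n^{-3/2}.$$

With $\eta$ small, (5.4) and (5.5) give

$$\mathbb E_nf_{n+1}\le\Big(1-\frac2{3n}\Big)f_n+C(Y_n+n^{-3/2}),\qquad\mathbb EY_n=O(\ell_nn^{-3/2}).$$

Hence $n^{1/2}\ell_n^{-3}f_n$ is almost surely bounded. The claim follows from (5.2) and (5.3).

*Learner (b).* Here $e_n\le(C/n)(|\pi_n-x_n|+\zeta_n)$, and the second factor is bounded. So (5.3) gives

$$e_n|y_n'-x_n|+e_n^2\le\frac Cn(f_n'+f_n+\zeta_n^2).$$

By (5.4) and (5.5), for some constant $C_1$,

$$\mathbb E_nf_{n+1}\le\Big(1-b_n+\frac{C_1}n\Big)f_n+\frac{C_1}n\zeta_n^2+CY_n.$$

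By convexity, (5.2) and (5.3),

$$\zeta_{n+1}^2\le\Big(1-\frac2{n+1}\Big)\zeta_n^2+\frac2{n+1}\big(4f_n+Ct_n^2\zeta_n^2\big).$$

Since $nb_n\to\infty$ and $t_n\to0$, the sum $V_n=f_n+2C_1\zeta_n^2$ eventually satisfies

$$\mathbb E_nV_{n+1}\le(1-1/n)V_n+CY_n,\qquad\mathbb EY_n=O(\ell_n^5n^{-2}).$$

Hence $n\ell_n^{-7}V_n$ is almost surely bounded, and the claim again follows from (5.2) and (5.3). □

## 6. Conclusion

With Gaussian reward noise and learning rates satisfying Assumption 2.1, no way of turning values into strategies lets individual $Q$-learning approach a regular completely mixed equilibrium with an exponent better than $1/4$, outside a null set of 2-player games. The same holds for any number of players with shift-invariant rules. In 2-player zero-sum games with such an equilibrium, a simple cooling schedule attains this exponent, and one stored strategy per player doubles it.

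We have not tried to optimize the logarithmic factors. The lower bound concerns rates that hold at all late plays, and does not exclude greater accuracy along a subsequence. It also does not cover equilibria with unused actions, learning rates that depend on the history of play, or rules that are not shift-invariant when there are more than two players.

## References

K. Abe, K. Ariu, M. Sakamoto, and A. Iwasaki (2024), *Adaptively perturbed mirror descent for learning in games*, in Proc. 41st International Conference on Machine Learning; arXiv:2305.16610.

Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng (2023), *Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback*, in Advances in Neural Information Processing Systems, Vol. 36.

Y. K. Cheung and G. Piliouras (2020), *Chaos, extremism and optimism: Volume analysis of learning in games*, arXiv:2005.13996.

H. O. Cordes (1956), *Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen*, Math. Ann., 131, pp. 278–312.

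D. L. Donoho and P. B. Stark (1989), *Uncertainty principles and signal recovery*, SIAM J. Appl. Math., 49, pp. 906–931.

Y. Feng, G. Piliouras, and X. Wang (2024), *Prediction accuracy of learning in games: Follow-the-regularized-leader meets Heisenberg*, arXiv:2406.10603.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet (2025), *The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback*, in Proc. 42nd International Conference on Machine Learning; arXiv:2604.16087.

C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet (2026), *Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier*, arXiv:2604.15242.

L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, and G. Piliouras (2020), *No-regret learning and mixed Nash equilibria: They do not mix*, arXiv:2010.09514.

D. Fudenberg and D. K. Levine (1998), *The Theory of Learning in Games*, MIT Press, Cambridge, MA.

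D. S. Leslie and E. J. Collins (2003), *Convergent multiple-timescales reinforcement learning algorithms in normal form games*, Ann. Appl. Probab., 13, pp. 1231–1251.

D. S. Leslie and E. J. Collins (2005), *Individual Q-learning in normal form games*, SIAM J. Control Optim., 44, pp. 495–514.

P. Mertikopoulos and W. H. Sandholm (2016), *Learning in games via reinforcement and regularization*, Math. Oper. Res., 41, pp. 1297–1324.

J. Nash (1958), *Continuity of solutions of parabolic and elliptic equations*, Amer. J. Math., 80, pp. 931–954.

J. Perolat et al. (2021), *From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization*, in Proc. 38th International Conference on Machine Learning.

H. Robbins and D. Siegmund (1971), *A convergence theorem for non negative almost supermartingales and some applications*, in Optimizing Methods in Statistics, Academic Press, New York, pp. 233–257.

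M. O. Sayin, K. Zhang, D. S. Leslie, T. Başar, and A. Ozdaglar (2021), *Decentralized Q-learning in zero-sum Markov games*, arXiv:2106.02748.
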